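# Dubiner distance, sharp boundary area bounds and radial norming meshes on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure the boundary of a convex body $K\subset\mathbb R^d$, $d\ge2$, in the Dubiner metric of $K$. Its Holmes–Thompson area lies between the area of the unit sphere and $d$ times that area. In particular, the Dubiner perimeter of a planar convex body lies between $2\pi$ and $4\pi$. Only ellipsoids attain the lower bound. Among polytopes, exactly the centrally symmetric ones attain the upper bound, and exactly the simplices have least area. As an application, for $0<\varepsilon\le1$ every convex body has a norming mesh of degree $n$ and constant $1+\varepsilon$ made of at most $Cn/\sqrt\varepsilon$ dilated copies of at most $(Cn/\sqrt\varepsilon)^{d-1}$ boundary points, with $C$ absolute.

**2020 AMS subject classification:** 41A17, 41A63, 52A40, 53C65.

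**Keywords:** Dubiner distance, norming mesh, convex bodies, inscribed ellipses, Crofton formula, polynomial optimization.

## 1 Introduction

Norming meshes [5] allow one to optimize a polynomial on a compact set $K\subset\mathbb R^d$ by sampling it. They are finite sets $\mathcal A_n\subset K$ such that

$$\|p\|_K\le(1+\varepsilon)\|p\|_{\mathcal A_n},\qquad\forall p\in\mathbb P_n^d,\tag{1}$$

where $\mathbb P_n^d$ is the space of real polynomials of degree at most $n$ and the norms are uniform. The minimum of $p$ on $\mathcal A_n$ then exceeds $\min_Kp$ by at most $\varepsilon(\max_Kp-\min_Kp)$, cf. [13, Prop. 1]. Such meshes are governed by the *Dubiner distance* [7]

$$\mathrm{dub}_K(x,y)=\sup_{\deg p\ge1,\ \|p\|_K<1}\frac{|\arccos p(x)-\arccos p(y)|}{\deg p}.$$

Indeed, a set with covering radius at most $\theta/n$ in this distance, $\theta<\pi/2$, satisfies (1) with $1+\varepsilon=1/\cos\theta$, cf. [13, Prop. 4].

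On convex bodies with $C^2$ boundary, Piazzon and Vianello [13] build meshes from dilated copies of a net of $\partial K$. Their key estimate is

$$\mathrm{dub}_K(x,y)\le\mathrm{geod}_{\partial K}(x,y)/\rho(K),\qquad x,y\in\partial K,\tag{2}$$

where $\rho(K)$ is the rolling ball radius. The left side of (2) is affinely invariant. The right side is not, and it blows up as corners form. This suggests a question: *how large can $\partial K$ be in the Dubiner metric, and which bodies are extremal?*

To make it precise, let $K$ be a convex body, $d\ge2$, and for $x\in K$ set

$$G_K(x)=\overline{\mathrm{conv}}\Big\{\frac{\nabla p(x)}{\deg p\,\sqrt{1-p(x)^2}}:\ \deg p\ge1,\ \|p\|_K<1\Big\},\qquad F_K(x,v)=\sup_{\eta\in G_K(x)}\eta\cdot v.$$

The metric $F_K$ is the infinitesimal form of $\mathrm{dub}_K$, called the Markov pseudometric in [3]. The Holmes–Thompson area of a Lipschitz hypersurface $\Sigma\subset K$ in this metric is

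$$S_K(\Sigma)=\frac1{\omega_{d-1}}\int_\Sigma\mathrm{vol}_{d-1}\big(G_K(x)\,|\,T_x\Sigma\big)\,\mathrm d\mathcal H^{d-1}(x),$$

where the bar denotes orthogonal projection and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$. We call the affine invariant $S(K)=S_K(\partial K)$ the *Dubiner surface area*. For $d=2$ it is the length of $\partial K$ in the distance $\mathrm{dub}_K$.

Let $\sigma$ be the Euclidean area of the unit sphere of $\mathbb R^d$. Our main result is the pair of sharp inequalities

$$\sigma\le S(K)\le d\,\sigma.\tag{3}$$

The planar case, $2\pi\le S(K)\le4\pi$, resembles Gołąb's theorem that the unit circle of a normed plane has length between 6 and 8, cf. [17].

Meshes with $\mathcal O(n^d)$ points were obtained on all planar convex bodies by Kroó [9], through a tangential Bernstein inequality that is the closest precursor of our planar upper bound. Dai and Prymak [6] obtained them in every dimension, using nets of the whole body and with an unspecified dependence on $d$ and $\varepsilon$. The metric in the interior of $K$ is studied in [3, 4] and, in connection with sampling on symmetric bodies, in [8]. To our knowledge the area $S(K)$ has not been considered before.

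In Section 2 we describe $F_K$ by inscribed ellipses. In Section 3 we show that the Dubiner surface area of a polytope is $\sigma/2$ times the mean number of facets touched by an extremal ellipse, and we find the extremal polytopes. In Section 4 we prove (3) and characterize ellipsoids. In Section 5 we remove the smoothness assumption from the construction of [13], with constants that are only exponential in $d$.

## 2 Inscribed ellipses

The Dubiner length of a Lipschitz curve $\gamma$ in $K$ is $\int F_K(\gamma,\gamma')$. Indeed, differentiating $\arccos p(\gamma(t))$ bounds the length from above by this integral. Conversely, if the length is finite, the arclength function is monotone and its derivative is at least $F_K(\gamma,\gamma')$ almost everywhere.

The set $G_K(x)$ shrinks as $K$ grows. If $0\in\operatorname{int}K$ and $\|p\|_K<1$, then $\|p\|_{K/s}<1$ for $s$ close to 1. Hence, by monotone convergence,

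$$S_K(s\,\partial K)=S_{K/s}(\partial K)\uparrow S(K)\qquad\text{as }s\uparrow1.\tag{4}$$

When $0\in\operatorname{int}K$, we write $\phi_K$ for the Minkowski functional of $K$.

By an *ellipse* we mean a parametrized, possibly degenerate, curve

$$e(t)=x\cos^2\tfrac t2+v\sin t+y\sin^2\tfrac t2=c+\mathrm{Re}(ze^{it}),\qquad c=\tfrac{x+y}2,\quad z=\tfrac{x-y}2-iv.$$

Thus $x=e(0)$, $v=e'(0)$ and $y=e(\pi)$. Let $\mathcal L$ be the set of affine functions that are nonnegative on $K$. For $\ell\in\mathcal L$, the value $\ell(e(t))$ is a quadratic form in $(\cos\frac t2,\sin\frac t2)$. Therefore $e\subset K$ if and only if

$$x,y\in K\quad\text{and}\quad(\nabla\ell\cdot v)^2\le\ell(x)\ell(y),\quad\forall\ell\in\mathcal L.\tag{5}$$

In this case $F_K(x,v)\le1$, by the Bernstein–Szegő inequality for $p\circ e$. This is the method of Sarantopoulos [15].

For $x\in\operatorname{int}K$, the velocities $v$ of the ellipses $e\subset K$ with $e(0)=x$ form the unit ball $B_x$ of a norm $b_K(x,\cdot)\ge F_K(x,\cdot)$. Both norms depend only on $K-x$, are monotone in it, and are divided by $s$ when it is dilated by $s$. Both are therefore continuous in $(K,x,v)$ for $x\in\operatorname{int}K$.

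Burns, Levenberg, Ma'u and Révész [4, Thms. 1.1 and 4.1] proved that

$$b_K(x,v)=\lim_{t\to0^+}\frac{V_K(x+itv)}t,\qquad\int_{\operatorname{int}K}\mathrm{vol}(B_x^\circ)\,\mathrm dx=\frac{(2\pi)^d}{d!}.\tag{6}$$

Here $^\circ$ denotes the polar body, and $V_K=\sup\{\frac1{\deg q}\log|q|:\deg q\ge1,\ \|q\|_K\le1\}$ is the extremal function of $K$ in $\mathbb C^d$. Real polynomials suffice in this supremum, as one sees by taking real and imaginary parts of powers.

The next identity is classical for symmetric bodies [4, Prop. 3.1] and appears in general as Hypothesis C in [14]. We use it only as a tool, and include a proof without claiming priority.

**Lemma 1.** *For every convex body $K$ and $x\in\operatorname{int}K$, we have $F_K(x,\cdot)=b_K(x,\cdot)$.*

**Proof.** By continuity we may assume that $K=\{\ell_1\ge0,\dots,\ell_m\ge0\}$ is a polytope. Fix $v\ne0$ and $\beta>F_K(x,v)$. Let $g$ be the multiple of

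$$\ell_1(u)\cdots\ell_m(u)\,\big(1-|u-x|^2/\mathrm{diam}(K)^2\big)^k$$

with $g(x)=1/\beta$. The function $F_K(u,v)$ is continuous at $u=x$ and is at most $|v|/\mathrm{dist}(u,\partial K)$. So for large $k$ we have $0\le g\,F_K(\cdot,v)\le1$ on $\operatorname{int}K$.

Consequently $T=g\,\partial_v$ satisfies $\|Tq\|_K\le n\|q\|_K$ on $\mathbb P_n^d$, and it raises degrees by at most $r=\deg g$. Let $\zeta(\tau)$ be the holomorphic solution of $\zeta'=g(x+\zeta v)$, $\zeta(0)=0$. For $q\in\mathbb P^d_n$ with $\|q\|_K\le1$, and $\tau$ in a disc independent of $q$ and $n$,

$$|q(x+\zeta(\tau)v)|=\Big|\sum_{j\ge0}T^jq(x)\frac{\tau^j}{j!}\Big|\le\sum_{j\ge0}n(n+r)\cdots(n+(j-1)r)\frac{|\tau|^j}{j!}=(1-r|\tau|)^{-n/r}.$$

For small $t>0$ the equation $\zeta(\tau)=it$ has a solution with $|\tau|=\beta t+\mathcal O(t^2)$. Thus $V_K(x+itv)\le\beta t+\mathcal O(t^2)$, and (6) gives $b_K(x,v)\le\beta$. □

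It follows that $G_K(x)=B_x^\circ$, and that

$$\mathrm d\mu_K=\frac{d!}{(2\pi)^d}\,\mathrm{vol}(G_K(x))\,\mathrm dx\tag{7}$$

is a probability measure on $\operatorname{int}K$, the equilibrium measure. We denote by $F_K^*(x,\cdot)$ the norm with unit ball $G_K(x)$.

## 3 Convex polytopes

The aim of this section is the following result.

**Proposition 1.** *Every convex polytope $P\subset\mathbb R^d$ with nonempty interior, $d\ge2$, satisfies*

$$\frac{d+1}2\,\sigma\le S(P)\le d\,\sigma.$$

*Equality holds on the left if and only if $P$ is a simplex, and on the right if and only if $P$ is centrally symmetric.*

We adapt the symplectic Crofton formula, proved for smooth Finsler metrics by Álvarez Paiva and Berck [1, Thm. 5.2]. In general $F_P$ is neither smooth nor strictly convex, so we construct the space of geodesics directly.

Write $P=\{\ell_1\ge0,\dots,\ell_m\ge0\}$, with one affine function for each facet, and put $\xi_j=\nabla\ell_j$. Consider the polytope

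$$\Lambda=\Big\{\lambda\in[0,\infty)^m:\ \sum_j\lambda_j\ell_j\equiv1\Big\}.$$

For $x\in\operatorname{int}P$, Lemma 1, (5) and Farkas' lemma give

$$F_P(x,v)^2=\max_{\lambda\in\Lambda}Q_\lambda(v),\qquad Q_\lambda(v)=\sum_j\lambda_j\frac{(\xi_j\cdot v)^2}{\ell_j(x)}.\tag{8}$$

This is an infinitesimal counterpart of Ma'u's description of $V_P$ by simplices and strips [11]. We write $Q_\lambda(\cdot,\cdot)$ for the associated bilinear form.

An ellipse with centre $c\in\operatorname{int}P$ lies in $P$ exactly when $|\xi_j\cdot z|\le r_j:=\ell_j(c)$ for all $j$. Let $J$ be the set of indices with equality, and write $\xi_j\cdot z=r_je^{i\theta_j}$ for $j\in J$. Then

$$\ell_j(e(t))=r_j\big(1+\cos(t+\theta_j)\big),\qquad j\in J.\tag{9}$$

So $e$ touches precisely the facets in $J$, at the *contact times* $\pi-\theta_j$.

Let $M$ be the set of pairs $(e,\lambda)$, where $e$ is such an ellipse and $\lambda\in\Lambda$ is supported in $J$. The circle acts on $M$ by the rotations $z\mapsto e^{it}z$. The weights $w_j=\lambda_jr_j$ satisfy

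$$\sum_{j\in J}w_j=1,\qquad\sum_{j\in J}w_je^{i\theta_j}=0.\tag{10}$$

On the subset $M'\subset M$ where $x\in\operatorname{int}P$, define

$$\eta=Q_\lambda(v,\cdot)=-\sum_{j\in J}\lambda_j\tan(\theta_j/2)\,\xi_j,\qquad\Psi(s,e,\lambda)=(x,s\eta),\quad0<s<1.$$

**Lemma 2.** *On $M'$ we have $F_P(x,v)=F_P^*(x,\eta)=\eta\cdot v=1$. The map $\Psi$ has convex fibres, and its image is*

$$\Omega_P=\{(x,\eta'):x\in\operatorname{int}P,\ 0<F_P^*(x,\eta')<1\}.$$

**Proof.** We have $j\in J$ exactly when $(\xi_j\cdot v)^2=\ell_j(x)\ell_j(y)$. Hence, for $e\subset P$ and $\lambda\in\Lambda$,

$$Q_\lambda(v)\le\sum_j\lambda_j\ell_j(y)=1,$$

with equality exactly when $\lambda$ is supported in $J$. Also $\eta\cdot u\le Q_\lambda(u)^{1/2}\le F_P(x,u)$ for all $u$, by Cauchy–Schwarz. This proves the first assertion. It also shows that $(e,\lambda)$ lies over a given pair $(x,\eta)$ if and only if

$$e\subset P,\qquad e(0)=x,\qquad\eta\cdot v=1,\qquad Q_\lambda(v,\cdot)=\eta.\tag{11}$$

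Let $F_P^*(x,\eta)=1$, and choose $v$ with $F_P(x,v)=\eta\cdot v=1$. Lemma 1 provides $e$. Since $\eta$ is a subgradient of $\frac12\max_\lambda Q_\lambda$ at $v$, and $Q_\lambda$ is linear in $\lambda$, there is $\lambda\in\Lambda$ with $Q_\lambda(v,\cdot)=\eta$. So (11) has a solution.

The first three conditions in (11) define a convex set of ellipses. If $v,v'$ are the velocities of two of them and $Q_\lambda(v,\cdot)=\eta$, then $Q_\lambda(v-v')\le1-2+1=0$, so $Q_\lambda(v',\cdot)=\eta$ too. The solution set of (11) is therefore a product of two convex sets. □

By semialgebraic stratification [2, Ch. 9], the ellipses occurring in $M$ split into finitely many rotation invariant smooth manifolds $E$, on each of which $J$ and the set of coincidences $\theta_i=\theta_j$ are constant. (Stratify the ellipses for which the first nonzero coordinate of $z$ has a given index and is positive, then rotate.) So $M$ is a finite disjoint union of *strata* $N=E\times\Lambda_0$, where $\Lambda_0$ is the relative interior of a face of $\Lambda$.

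On each stratum consider the invariant form

$$\alpha=\sum_{j\in J}w_j\,\mathrm d\theta_j.$$

By (10), the generator $X_0$ of the rotations satisfies $\alpha(X_0)=1$ and $\mathrm d\alpha(X_0,\cdot)=0$. Differentiating $\ell_j(x)=r_j(1+\cos\theta_j)$ and $\xi_j\cdot v=-r_j\sin\theta_j$ gives

$$r_j\,\mathrm d\theta_j=-\tan(\theta_j/2)\,\xi_j\cdot\mathrm dx-\xi_j\cdot\mathrm dv\qquad(\theta_j\ne\pi).\tag{12}$$

Since $\sum\lambda_j\xi_j=0$, we get $\alpha=\eta\cdot\mathrm dx$ on $M'$. There $(\mathrm d\alpha)^d=0$, because $(x,\eta)$ ranges in a subset of $\mathbb R^{2d}$ with empty interior. Thus $\Psi$ pulls the standard symplectic form back to $\mathrm d(s\alpha)$, and

$$\big(\mathrm d(s\alpha)\big)^d=\mathrm d(s^d)\wedge\alpha\wedge(\mathrm d\alpha)^{d-1}.\tag{13}$$

Call a point *regular* if $\alpha\wedge(\mathrm d\alpha)^{d-1}\ne0$ there, and call a stratum regular if it contains such a point. By (13), the regular points in $M'$ are those at which $\Psi$, restricted to the stratum, is a submersion.

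**Lemma 3.** *On a regular stratum $N$, the angles $\theta_j$, $j\in J$, are distinct and the corresponding $\lambda_j$ are positive. Moreover $\dim N=2d-1$ and*

$$d+1\le|J|\le2d.$$

**Proof.** (i) Suppose that $\theta_i\equiv\theta_j$ with $i\ne j$. The hypersurface $N_1=\{\theta_j=\pi\}$ meets every orbit and is transverse to $X_0$. For the indices $l$ with $\theta_l\equiv\theta_j$, both $\mathrm d\theta_l$ and $\xi_l\cdot\mathrm dv$ vanish on $N_1$. Using (12) for the other indices, we get $\alpha=\tilde\eta\cdot\mathrm dx$ on $N_1$, with $\tilde\eta$ smooth. But on $N_1$ the point $x$ lies in the $(d-2)$-dimensional space $\{\ell_i=\ell_j=0\}$. So $(\mathrm d\alpha)^{d-1}$ vanishes on $N_1$, and hence on $N$, a contradiction.

(ii) Suppose that $\lambda_j\equiv0$ for some $j\in J$. Rotate a regular point so that $\theta_j=\pi$. By (i) and (12), $\alpha=\tilde\eta\cdot\mathrm dx$ near this point of $N$, with $\tilde\eta$ smooth. Thus $\alpha\wedge(\mathrm d\alpha)^{d-1}$ contains the factor $\mathrm dx_1\wedge\dots\wedge\mathrm dx_d$. This factor vanishes at the point, since $\ell_j(x)$ has a minimum there. This is again a contradiction.

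(iii) At a regular point in $M'$, the differential of $\Psi$ is onto. Its kernel is therefore that of $\mathrm d(s\alpha)$, namely $\{0\}\times(\ker\alpha\cap\ker\mathrm d\alpha)$. These spaces are rotation invariant. So a vector $X$ in the kernel annihilates the functions

$$e(t)\qquad\text{and}\qquad\sum_{j\in J}\lambda_j\tan\frac{t+\theta_j}2\,\xi_j$$

for every $t$ that is not a contact time. The first gives $Xc=Xz=0$. The second then gives $X\lambda=0$, since the poles are distinct. Hence $\Psi$ is a local diffeomorphism, and $\dim N=2d-1$.

(iv) Varying only $s$ and $\lambda$ keeps $x$ fixed, so (iii) gives $1+\dim\Lambda_0\le d$. By (ii), $\Lambda_0$ is cut out of $(0,\infty)^J$ by $d+1$ linear equations. Therefore

$$|J|-d-1\le\dim\Lambda_0\le d-1,\tag{14}$$

and $|J|\le2d$. Finally, $\alpha$ is pulled back from the manifold of all $(w_je^{i\theta_j})\in(\mathbb C\setminus\{0\})^J$ satisfying (10). Its dimension is $2|J|-3$, so regularity forces $2|J|-3\ge2d-1$. □

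Define the rotation invariant measure $\nu_P=(2\pi)^{-d}|\alpha\wedge(\mathrm d\alpha)^{d-1}|$ on the regular strata. By Sard's theorem, almost every fibre of $\Psi$ consists of regular points. Such a fibre is countable and convex, hence a single point. By (13) and the change of variables formula,

$$\Psi_*\big(\mathrm d(s^d)\otimes\nu_P\big)=\frac{d!}{(2\pi)^d}\,\mathrm{vol}|_{\Omega_P}.\tag{15}$$

In view of (7), $\nu_P$ is a probability measure under which each $e(t)$ has distribution $\mu_P$.

**Lemma 4.** *Let $K\subseteq P$ be a convex body with $0\in\operatorname{int}K$, and let $\kappa_s(e)$ be the number of $t\in[0,2\pi)$ with $e(t)\in s\,\partial K$. Then*

$$S_P(s\,\partial K)=\frac\sigma4\int\kappa_s\,\mathrm d\nu_P\quad\text{for a.e. }s\in(0,1),\qquad\text{and}\qquad S(P)=\frac\sigma2\int|J|\,\mathrm d\nu_P.\tag{16}$$

**Proof.** By Lemma 2, $v=u/(\eta\cdot u)$, where $u$ is the outer unit normal of $G_P(x)$ at $\eta$. Regard $v$ as a function of $s\eta\in G_P(x)$, defined almost everywhere. For a vector $Y\neq0$, polar integration and Cauchy's projection formula give

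$$\int_{G_P(x)}|Y\cdot v|=\frac1d\int_{\partial G_P(x)}|Y\cdot u|=\frac2d\,|Y|\,\mathrm{vol}_{d-1}\big(G_P(x)\,|\,Y^\perp\big).$$

Take $Y=\chi(\phi_K(x))\nabla\phi_K(x)$, with $\chi\ge0$ continuous and supported in $(0,1)$. By (15), the coarea formula and the identity $(d-1)!\,\omega_{d-1}\sigma=2(2\pi)^{d-1}$,

$$\int|Y(x)\cdot v|\,\mathrm d\nu_P=\frac2{\pi\sigma}\int_0^1\chi(s)\,S_P(s\,\partial K)\,\mathrm ds.$$

Since $\phi_K$ is differentiable $\mu_P$-a.e., rotation invariance shows that the left side also equals

$$\frac1{2\pi}\int\!\!\int_0^{2\pi}\chi(\phi_K\circ e)\,|(\phi_K\circ e)'|\,\mathrm dt\,\mathrm d\nu_P=\frac1{2\pi}\int_0^1\chi(s)\int\kappa_s\,\mathrm d\nu_P\,\mathrm ds.$$

This proves the first formula.

Now take $K=P$. For each ellipse, $\kappa_s\le2m$ for all but finitely many $s$. So for a.e. $s$ this bound holds $\nu_P$-a.e. By (9) and the distinctness of the contact times, $\kappa_s(e)=2|J|$ for $s$ close to 1. The second formula follows from (4) and dominated convergence. □

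**Proof of Proposition 1.** The inequalities follow from Lemmas 3 and 4. Equality means that $|J|=d+1$, respectively $|J|=2d$, on every regular stratum.

A simplex has only $d+1$ facets, so it gives equality on the left. If $P=-P$, normalize $\ell_j(0)=1$, so that $\sum\lambda_j=1$. Symmetry gives $r_j=|\xi_j\cdot z|\le1$ for $j\in J$, and then (10) forces $r_j=1$ on a regular stratum. The opposite facet thus belongs to $J$, with angle $\theta_j+\pi$. So $\alpha$ involves at most $|J|/2$ distinct differentials $\mathrm d\theta_j$. Regularity requires at least $d$ of them, whence $|J|=2d$.

For the converse statements, call $x\in\operatorname{int}P$ *typical* if almost every $\eta\in\partial G_P(x)$ comes from a regular point. Almost every $x$ is typical.

*Equality on the left.* On a regular stratum the $\xi_j$, $j\in J$, span $\mathbb R^d$, because $s\eta$ fills an open set. As $|J|=d+1$, the functions $\lambda_j\ell_j$ are the barycentric coordinates of a simplex $\Delta_\lambda\supseteq P$. Only finitely many such $\lambda$ exist. Their dual quadratic forms satisfy $Q_\lambda^*\ge F_P^*(x,\cdot)^2$, with equality at $\eta$. For a typical $x$, continuity gives

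$$F_P^*(x,\cdot)^2=\min_\lambda Q^*_\lambda.$$

Discard redundant forms, so that all pairwise differences are indefinite. Since the minimum is convex, two forms attaining it at the same point have the same gradient there. That point lies in the kernel of their difference, which has codimension at least 2. The complement of these kernels is connected and dense, so a single form is minimal everywhere. Thus $F_P(x,\cdot)^2=Q_\lambda$ for one $\lambda$.

Let $a$ be a vertex of $\Delta_\lambda$. Let $e$ trace the chord of $\Delta_\lambda$ from $a$ through $x$, with $e(0)=x$. It meets all facets of $\Delta_\lambda$, so $(\xi_j\cdot v)^2=\ell_j(x)\ell_j(y)$ whenever $\lambda_j>0$. Hence $F_P(x,v)=1$. By Lemma 1 and (5), some ellipse in $P$ has data $(x,v,y')$, with $\ell_j(y')\ge\ell_j(y)$ for these $j$. Barycentric coordinates sum to 1, so $y'=y$ and $a\in P$. Therefore $P=\Delta_\lambda$.

*Equality on the right.* Now $\dim\Lambda_0=d-1$ by (14). At a regular point the affine map $\lambda\mapsto\eta$ is injective on $\Lambda_0$, so $\eta$ lies in a $(d-1)$-dimensional face of $G_P(x)$. There are finitely many such faces, since by (8) their unit normals form a countable semialgebraic set. For typical $x$ they cover $\partial G_P(x)$, and $G_P(x)$ is a polytope.

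If $\eta_0$ is one of its vertices, then $(\eta_0\cdot v)^2$ coincides with some $Q_\lambda(v)$ on an open set, by (8), and hence everywhere. Such a $\lambda$ is supported on two parallel facets. Let $\mathcal F$ be the finite set of affine functions equal to $1$ and $-1$ on two parallel facets. We obtain

$$F_P(x,v)=\max_{f\in\mathcal F}\frac{|\nabla f\cdot v|}{\sqrt{1-f(x)^2}},\tag{17}$$

first for typical $x$, and then on $\operatorname{int}P$ by continuity. Moreover, applying (5) to $1\pm f$ shows that for $e\subset P$ with $x\in\operatorname{int}P$,

$$f(x)^2+(\nabla f\cdot v)^2\le1,\quad\text{with equality only if }f(c)=0.\tag{18}$$

Choose $e\subset P$ whose velocity is a vertex of $B_x$, and move its centre to the origin. By (17) and (18), the set $\mathcal F_0$ of linear functions in $\mathcal F$ has rank $d$. So $P_0=\{|f|\le1,\ f\in\mathcal F_0\}$ is a symmetric polytope containing $P$. Let $\Gamma$ be the compact set of $z\in\mathbb C^d$ such that $|f(z)|\le1$ for all $f\in\mathcal F_0$, with equality on a subfamily of rank $d$. Put

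$$\Gamma_0=\{z\in\Gamma:\ \mathrm{Re}(ze^{it})\in P\ \text{ for all }t\}.$$

The set $\Gamma_0$ is closed and nonempty. It is also open in $\Gamma$. Indeed, rotate $z_0\in\Gamma_0$ so that $\mathrm{Re}\,z_0\in\operatorname{int}P$. At $z_0$ the inequality (18) is strict for $f\notin\mathcal F_0$. So (17) gives $F_P(x,v)\le1$ for all $x-iv\in\Gamma$ near $z_0$. Some ellipse in $P$ then has data $x,v$, and its centre is $0$ by (18). This means that $x-iv\in\Gamma_0$.

We claim that $\Gamma$ is connected. For $x\in P_0$, we have $x-iv\in\Gamma$ exactly when $v$ is a vertex of the nonempty polytope $\{v:f(v)^2\le1-f(x)^2,\ f\in\mathcal F_0\}$. Let $v,v'$ be adjacent vertices. The complex line through $x-iv$ and $x-iv'$ meets $\{z:|f(z)|\le1,\ f\in\mathcal F_0\}$ in a planar compact convex set. On this line, $d-1$ independent functions $f$ are constant with modulus one. So the boundary of the planar set lies in $\Gamma$, and it joins the two points. Each fibre of the surjection $\mathrm{Re}:\Gamma\to P_0$ thus lies in one component of $\Gamma$. Since $\Gamma$ is compact and $P_0$ is connected, the claim follows.

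Hence $\Gamma_0=\Gamma$ and $P_0=\mathrm{Re}\,\Gamma\subseteq P$. So $P=P_0$ is centrally symmetric. □

## 4 General convex bodies

The functional $S$ is not continuous: regular $2k$-gons have Dubiner perimeter $4\pi$, while the disk has $2\pi$. We shall therefore take limits on interior hypersurfaces and then use (4).

**Proposition 2.** *Every convex body $K\subset\mathbb R^d$, $d\ge2$, satisfies*

$$\sigma\le S(K)\le d\,\sigma,$$

*and $S(K)=\sigma$ if and only if $K$ is an ellipsoid.*

**Proof.** Assume that $0\in\operatorname{int}K$. For a polytope $L\subset\operatorname{int}K$, monotonicity and Proposition 1 give $S_K(\partial L)\le S(L)\le d\sigma$. In $\operatorname{int}K$, the integrand defining $S_K$ is a continuous function of the point and the normal. Letting $L\to sK$, weak continuity of support measures [16, §4.2] gives $S_K(s\,\partial K)\le d\sigma$ for $s<1$. The upper bound follows from (4).

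*The lower bound.* Let $P\supseteq K$ be a polytope and $0<\gamma\le\pi/2$. Let $M_\gamma\subset M$ be the set where $e$ has three contact times at mutual distances at least $\gamma$ on the circle. By (10), two such times always exist.

Let $\tau(e)$ be the measure of $\{t\in[0,2\pi):\phi_K(e(t))\ge s\}$. Its mean is $2\pi(1-\mu_P(sK))$. If $\tau(e)<\gamma$, then $e$ enters $\operatorname{int}(sK)$ between any two of the chosen contact times. Therefore

$$\kappa_s\ge4+2\cdot\mathbf 1_{M_\gamma}-6\cdot\mathbf 1_{\{\tau\ge\gamma\}}.$$

By (16), for a.e. $s$,

$$S_P(s\,\partial K)\ge\sigma\Big(1+\tfrac12\nu_P(M_\gamma)-\frac{3\pi}\gamma\big(1-\mu_P(sK)\big)\Big).$$

Take polytopes $P_k\supseteq K$ converging to $K$. Letting $k\to\infty$ and then $s\uparrow1$, we get

$$S(K)\ge\sigma\Big(1+\tfrac12\liminf_{k\to\infty}\nu_{P_k}(M_\gamma)\Big)\ge\sigma.\tag{19}$$

*The equality case.* On the unit ball, great circles and linear polynomials show that $F_K(x,v)=|v|$ for vectors tangent to the boundary. So ellipsoids have $S(K)=\sigma$.

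Conversely, suppose that $S(K)=\sigma$. With $h$ the support function of $K$, put

$$H(x,\eta)=\sqrt{(h(\eta)-\eta\cdot x)(h(-\eta)+\eta\cdot x)}.$$

Polynomials of degree one give $F_K^*\le H$. We claim that $F_K^*=H$.

If not, there is a closed ball $W\subset\operatorname{int}K\times\mathbb R^d$ on which $0<F_K^*<\min(1,H)$. For large $k$ we have $W\subset\Omega_{P_k}$, and by (15) its preimage has a fixed positive measure. On the other hand, (19) gives $\liminf_k\nu_{P_k}(M_\gamma)=0$ for every $\gamma$. Along a subsequence we can thus choose points over $W$ that lie outside $M_{\gamma_k}$, with $\gamma_k\to0$. We may assume that their data $(x_k,\eta_k)$ converge to $(x,\eta)$, where

$$x\in\operatorname{int}K,\qquad F_K^*(x,\eta)=1<H(x,\eta).$$

At these points the numbers $a_j=-\tan(\theta_j/2)=\xi_j\cdot v_k/\ell_j(x_k)$ and the sums $\sum\lambda_j|\xi_j|$ are uniformly bounded, because $\ell_j(x_k)\ge|\xi_j|\,\mathrm{dist}(x_k,\partial K)$. The angles form at most two clusters, of diameters tending to zero. Passing to a further subsequence, we can write $J=J_1\sqcup J_2$ so that $a_j\to a$ uniformly on $J_1$ and $a_j\to b$ uniformly on $J_2$. We can also assume that $\sum_{J_1}\lambda_j\ell_j$ converges to an affine function $f$, with $0\le f\le1$ on $K$.

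In the limit, the identities $\eta_k=\sum\lambda_ja_j\xi_j$ and $\sum\lambda_j\ell_j(x_k)a_j^2=1$ become

$$\eta=(a-b)\nabla f,\qquad a^2f(x)+b^2(1-f(x))=1.$$

Hence

$$H(x,\eta)^2\le(a-b)^2f(x)(1-f(x))=1-\big(af(x)+b(1-f(x))\big)^2\le1.$$

This contradiction proves the claim. In particular, by continuity, $H(x,\cdot)$ is a seminorm for every $x\in K$.

Let $h_+$ and $h_-$ be the even and odd parts of $h$, so that

$$H(x,\eta)^2=h_+(\eta)^2-(h_-(\eta)-\eta\cdot x)^2.\tag{20}$$

Fix a two-dimensional subspace $\Pi$ and $0\ne\eta_0\in\Pi$. Let $x$ maximize and $x'$ minimize $\eta_0\cdot u$ over $u\in K$. The seminorms $H(x,\cdot)$ and $H(x',\cdot)$ vanish at $\eta_0$, so their squares are quadratic forms on $\Pi$.

Subtracting the two identities (20), we see that $h_-(\eta)\,\eta\cdot(x-x')$ is a quadratic form on $\Pi$. It vanishes on the kernel of the nonzero linear form $\eta\cdot(x-x')$, and so is divisible by it. Thus $h_-$ is linear on $\Pi$, and by (20) $h_+^2$ is quadratic on $\Pi$. Since $\Pi$ is arbitrary, $h_-$ is linear and $h_+$ satisfies the parallelogram law. Hence $K$ is an ellipsoid. □

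**Remark 1.** *For $d=2$, Proposition 2 gives an integrated tangential Bernstein inequality with no regularity assumption. If $p\in\mathbb P_n^2$ and $\|p\|_K\le1$, the total variation of $\arccos p$ along $\partial K$ is at most $4\pi n$. In particular, $p$ alternates between $1$ and $-1$ at most $4n$ times around the boundary.*

**Remark 2.** *We have classified the bodies with $S(K)=d\sigma$ only among polytopes. We do not know whether every maximizer is centrally symmetric.*

## 5 Radial norming meshes

For $d\ge3$, an area bound alone does not control covering numbers at a fixed scale. We bridge this gap with the equilibrium measure.

**Lemma 5.** *If $0\in\operatorname{int}K$ and $\tau>0$, then $\mu_K(\{\phi_K\ge1-\tau\})\le2d^2\sqrt\tau$.*

**Proof.** We may assume $\tau<1$. Let $\phi_K$ be differentiable at $x$, with $\phi_K(x)=s\in(0,1)$. The degenerate ellipse tracing $[0,x/s]$ passes through $x$ with velocity $\sqrt{s(1-s)}\,x/s$. Hence $F_K^*(x,\nabla\phi_K)\ge\sqrt{s(1-s)}$.

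The chords of the symmetric body $G_K(x)$ parallel to $\nabla\phi_K$ therefore have length at most $2|\nabla\phi_K|/\sqrt{s(1-s)}$. By (7), the coarea formula, (4) and Proposition 2,

$$\mu_K(\{\phi_K\ge1-\tau\})\le\frac{2\,d!\,\omega_{d-1}}{(2\pi)^d}\int_{1-\tau}^1\frac{S_K(s\,\partial K)}{\sqrt{s(1-s)}}\,\mathrm ds\le\frac{4d^2}\pi\arcsin\sqrt\tau\le2d^2\sqrt\tau.\qquad\square$$

The next proof uses an affinely invariant variant of the square root metric of [6, 7], and the analogue of its doubling property [6, Thm. 2.3]. The idea of bounding the measure of small pieces from below by the reverse Santaló inequality comes from the work of Naszódi, Nazarov and Ryabogin [12] on approximation by polytopes.

**Proposition 3.** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge2$, and let $0<r\le\pi$. There is a set $Z\subset\partial K$ such that every point of $\partial K$ is within Dubiner distance $r$ of $Z$, and*

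$$\mathrm{card}(Z)\le8\pi d^2\sqrt{d+1}\,\Big(\frac{8\pi^2}r\Big)^{d-1}.$$

*For $d=2$, $\lceil2\pi/r\rceil$ points suffice.*

**Proof.** For the planar statement, take points equally spaced in Dubiner arclength and use Proposition 2.

In general, let $D(x,y)$ be the least $\delta\ge0$ for which some $u\in K$ satisfies

$$\big(\sqrt{\ell(x)}-\sqrt{\ell(y)}\big)^2\le\delta^2\ell(u),\qquad\forall\ell\in\mathcal L.\tag{21}$$

Taking $u=(x+y)/2$ shows that $D\le\sqrt2$. We need four properties.

(a) *$D$ is a distance.* Use $(a+b)^2\le(\delta_1+\delta_2)(a^2/\delta_1+b^2/\delta_2)$, and average the two points $u$ with weights proportional to $\delta_1,\delta_2$.

(b) *$D(x,\cdot)^2$ is convex.* The left side of (21) is convex in $y$, and a convex combination of right sides has the same form.

(c) *$\mathrm{dub}_K\le\pi D$.* Put $x_t=(1-t)x+ty$. Cauchy–Schwarz gives $t(1-t)(\sqrt{\ell(x)}+\sqrt{\ell(y)})^2\le\ell(x_t)$, so (21) implies

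$$t(1-t)\big(\nabla\ell\cdot(y-x)\big)^2\le\delta^2\ell(x_t)\ell(u).$$

By (5), $F_K(x_t,y-x)\le\delta/\sqrt{t(1-t)}$. Now integrate over $0<t<1$.

(d) *$D(e(0),e(t))\le|t|/2$ for every ellipse $e\subset K$.* By (5), $\sqrt{\ell(e(t))}=|a\cos\frac t2+b\sin\frac t2|$ for suitable $a,b\in\mathbb R^2$. The triangle inequality gives

$$\big|\sqrt{\ell(e(t))}-\sqrt{\ell(e(0))}\big|\le2|\sin\tfrac t4|\,\sqrt{\ell(e(\pi+t/2))}.$$

Put $\delta=r/(2\pi)\le\frac12$. Let $U$ and $U'$ be the closed $D$-balls with centre $x\in K$ and radii $\delta$ and $2\delta$. By (b), $U$ is a convex body and $U'-x\subseteq4(U-x)$.

Let $y\in\operatorname{int}U$, and let $e\subset K$ have $e(0)=y$ and velocity $v$. By (a) and (d), $e(\pm2\delta)\in U'$, so $2v\sin2\delta\in4(U-U)$. Therefore

$$B_y\subseteq\frac\pi{2\delta}(U-U),\qquad G_K(y)\supseteq\frac{2\delta}\pi(U-U)^\circ.$$

The Rogers–Shephard inequality gives $\mathrm{vol}(U-U)\le4^d\,\mathrm{vol}(U)$, cf. [16]. Kuperberg's inequality [10] gives $\mathrm{vol}(B)\mathrm{vol}(B^\circ)\ge\pi^d/d!$ for every convex body $B=-B$. With (7) we obtain

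$$\mu_K(U)\ge\Big(\frac\delta{4\pi}\Big)^d.\tag{22}$$

Place the centroid of $K$ at the origin, so that $-K\subseteq dK$. For $x\in\partial K$ choose $\ell\in\mathcal L$ with $\ell(x)=0$ and $\ell(0)=1$. Then $1-\phi_K\le\ell\le d+1$ on $K$, and (21) shows that

$$U\subseteq\{\phi_K\ge1-(d+1)\delta^2\}.$$

If $Z\subset\partial K$ has mutual $D$-distances greater than $2\delta$, the corresponding balls $U$ are disjoint. By Lemma 5 and (22),

$$\mathrm{card}(Z)\le2d^2\sqrt{d+1}\,\delta\,(4\pi/\delta)^d,$$

which is the stated bound. By (c), a maximal such set has Dubiner covering radius at most $2\pi\delta=r$ in $\partial K$. □

We can now carry out the construction of [13, Prop. 6] on an arbitrary convex body.

**Proposition 4.** *There is an absolute constant $C$ with the following property. Let $K\subset\mathbb R^d$ be a convex body with $0\in\operatorname{int}K$, $d\ge2$, and let $n\ge1$, $0<\varepsilon\le1$. Put*

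$$\theta=\arccos\frac1{1+\varepsilon},\qquad m=\Big\lceil\frac{\pi n}\theta\Big\rceil,\qquad t_j=\frac12\Big(1+\cos\frac{(2j-1)\pi}{2m}\Big).$$

*Then there is $Z\subset\partial K$ such that $\mathcal A_n=\bigcup_{j=1}^mt_jZ$ satisfies (1), and*

$$m\le Cn/\sqrt\varepsilon,\qquad\mathrm{card}(Z)\le(Cn/\sqrt\varepsilon)^{d-1},\qquad\mathrm{card}(\mathcal A_n)\le(Cn/\sqrt\varepsilon)^d.$$

*For $d=2$ one can take $\mathrm{card}(Z)=\lceil4\pi n/\theta\rceil$.*

**Proof.** Take $Z$ from Proposition 3 with $r=\theta/(2n)$. Write a point of $K$ as $tx$, with $x\in\partial K$ and $0\le t\le1$. Choose $j$ with $|\arccos(2t-1)-\arccos(2t_j-1)|\le\pi/(2m)$, and choose $z\in Z$ with $\mathrm{dub}_K(x,z)\le r$.

The Bernstein–Szegő inequality on $[0,x]$ gives $\mathrm{dub}_K(tx,t_jx)\le\pi/(2m)\le r$. Since $t_jK\subseteq K$, we also have $\mathrm{dub}_K(t_jx,t_jz)\le r$. So the covering radius of $\mathcal A_n$ is at most $\theta/n$, which gives (1). The cardinality bounds follow from $\theta^2\ge2(1-\cos\theta)\ge\varepsilon$. □

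## 6 A planar example

The equality $S(P)=4\pi$ can be checked by hand on symmetric hexagons. Let $a_1,a_2,a_3$ be the sides of a triangle, with opposite angles $A_1,A_2,A_3$, and consider

$$P=\{u\in\mathbb R^3:\ u_1+u_2+u_3=0,\ |u_i|\le a_i\}.$$

In the interior, $F_P(u,v)=\max_i|v_i|/\sqrt{a_i^2-u_i^2}$, cf. [4, §3]. Parametrize the edge $u_1=a_1$ by $q=-u_2$. By the monotone limit used in (4), its Dubiner length is

$$\int_{a_1-a_3}^{a_2}\max\Big\{\frac1{\sqrt{a_2^2-q^2}},\ \frac1{\sqrt{a_3^2-(a_1-q)^2}}\Big\}\,\mathrm dq=A_2+A_3,$$

since the two terms agree at $q=a_2\cos A_3$. The individual edge lengths depend on the hexagon, but the six of them add up to $4(A_1+A_2+A_3)=4\pi$.

Finally, take degree $n=4$, as in [13, §5]. On *every* planar convex body, Proposition 4 needs at most $22\cdot86=1892$ points for $\varepsilon=0.2$, and at most $90\cdot357=32130$ points for $\varepsilon=0.01$. On the Cassini oval of [13], the construction that requires smoothness uses about 1100 and 23000 points, respectively. The grid construction given there for general convex bodies uses about 19000 and more than five million.
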